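# Critical small-gain margins for infinite networks with reciprocal coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much gain margin in the classical small-gain condition, imposed on finite subnetworks only, compensates for the loss of compactness in an infinite network. We answer this question for sum-type gain operators with gains $a_{ij}g_j$. The coefficients are bounded and satisfy $0\le a_{ij}\le\kappa a_{ji}$, and the nonlinearities $g_j$ are equicontinuous with a common lower bound of class $\mathcal K$. The underlying graph is infinite, connected and of bounded degree, with exponential growth rate $\lambda$. A margin larger than $\kappa\lambda$ makes the augmented gain operator uniformly globally stable. A margin larger than $1+\kappa\lambda$ yields a path of strict decay, and hence input-to-state stability under the usual hypotheses of the small-gain theorem. Neither constant can be lowered on any such graph. For symmetric coefficients on a lattice, the two critical margins are $1$ and $2$, in every dimension and for every finite coupling range.

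## 1. Introduction

A large interconnection of stable systems can amplify disturbances by a factor that grows with its size. Infinite networks are a convenient model for deciding whether this happens. In the small-gain approach to their input-to-state stability (ISS), the interactions are encoded in a monotone gain operator $\Gamma$ on $\ell_\infty^+$, and a Lyapunov function is assembled along a path of strict decay for $\Gamma$.

For a finite network, such a path is obtained from the condition $\Gamma(s)\not\ge s$, strengthened by an arbitrarily small margin [3]. The criteria for infinite networks in [6, 7, 8, 10, 11] instead assume estimates that are uniform over the network. Kawan and Zamani [8] introduced two of them: uniform global stability of the augmented operator $\hat\Gamma(s)=s\oplus\Gamma(s)$, which supplies points of decay, and the stronger $\oplus$-MBI property. Kawan [6] showed that a path of strict decay forces an enlarged operator to have the $\oplus$-MBI property and to be uniformly globally asymptotically stable. He characterized the existence of paths for max-type and for subadditive homogeneous operators. He also derived paths for all finite subnetworks from the $\oplus$-MBI property of an enlarged operator.

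In this paper, we go in the opposite direction. Say that $\Gamma$ has *margin* $K$ if every finite subnetwork satisfies the classical small-gain condition after its gains are multiplied by $K$. *How large must $K$ be for the uniform properties to follow automatically?*

We consider operators
$$\Gamma_i(s)=\sum_{j}a_{ij}g_j(s_j),\qquad 0\le a_{ij}\le\kappa a_{ji},$$
on an infinite connected graph of bounded degree, under the regularity assumptions of Definition 2.3. Such gains arise when each subsystem sends one output to its neighbors and the couplings act in both directions. No convexity, homogeneity or spatial invariance is assumed. If $\lambda$ is the growth rate of the graph, the critical margins are as follows.

| Property | General $g_j$ | $g_j=\mathrm{id}$ |
|---|---|---|
| $\hat\Gamma$ is uniformly globally stable | $\kappa\lambda$ | $\frac12\big(\sqrt{\kappa\lambda}+1/\sqrt{\kappa\lambda}\big)$ |
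| $\Gamma$ has a path of strict decay | $1+\kappa\lambda$ | $\frac12\big(\sqrt{\kappa\lambda}+1/\sqrt{\kappa\lambda}\big)$ |

Above each value, the property holds for every operator in the class. Below it, the property fails for some operator on the given graph, whose coefficients may vanish on some edges. We do not treat the critical values themselves. Some structural assumption is needed: symmetry of the gains alone does not suffice for any fixed margin, even among graphs of linear growth (Example 3.7).

The value $2$ for symmetric lattices has a simple explanation. A corner of a box in $\mathbb Z^d$ has only half of its neighbors in the box. With switch-like gains, activity in a finite set can therefore erode from the corners, while activity on the whole lattice sustains itself. Our result shows that heterogeneity and longer range never cost more than this factor.

The proofs use an energy of Hopfield type [5] with exponentially decaying weights. Weighted energies and growth conditions were used for majority dynamics by Moran [12], Ginosar and Holzman [4], and Tamuz and Tessler [13]. Related potentials bound the fixed points of spatially coupled recursions [14]. Here we derive a lower bound for the energy from the small-gain condition and compare it with two different upper bounds. The two comparisons give the two critical margins.

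Section 2 contains the definitions. Section 3 treats the augmented operator and constructs the counterexamples. Section 4 proves uniform convergence estimates. Section 5 constructs the path and contains the main result, Theorem 5.2.

## 2. Preliminaries

**Notation.** We write $\ell_\infty^+$ for the cone of bounded nonnegative sequences indexed by $\mathbb N$, with the supremum norm $\|\cdot\|$ and the componentwise order. The componentwise maximum is $\oplus$, and $\mathbf 1=(1,1,\dots)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A monotone operator $T$ on $\ell_\infty^+$ is *uniformly globally stable* (UGS) if $\|T^n(s)\|\le\varphi(\|s\|)$ for some $\varphi\in\mathcal K_\infty$ and all $s,n$. It is *uniformly globally asymptotically stable* (UGAS) if $\|T^n(s)\|\le\beta(\|s\|,n)$ for some $\beta\in\mathcal{KL}$.

**Gain operators.** Each index $i$ has a finite set $I_i\not\ni i$ of neighbors. Gains $\gamma_{ij}\in\mathcal K\cup\{0\}$ define the sum-type gain operator $\Gamma_i(s)=\sum_{j\in I_i}\gamma_{ij}(s_j)$. A nonzero $s$ with $\Gamma(s)\le s$ is a *point of decay*. These are the nonzero fixed points of $\hat\Gamma(s):=s\oplus\Gamma(s)$. We say that $\Gamma$ satisfies

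- the *small-gain condition* (SGC) if $s\le\Gamma(s)$ implies $s=0$;
- the *monotone bounded invertibility* (MBI) *property* if $s\le b+\Gamma(s)$ implies $\|s\|\le\varphi(\|b\|)$;
- the *$\oplus$-MBI property* if $s\le b\oplus\Gamma(s)$ implies $\|s\|\le\varphi(\|b\|)$.

Here $s,b$ range over $\ell_\infty^+$, and $\varphi$ is some fixed $\mathcal K_\infty$-function. The MBI property implies the $\oplus$-MBI property, which implies both the SGC and UGS of $\hat\Gamma$ [8, Prop. 3.11].

**Definition 2.1** ([7, 8]). A map $\sigma:\mathbb R_+\to\ell_\infty^+$ is a *path of strict decay* for $\Gamma$ if:

- (P1) $(\mathrm{id}+\rho)\circ\Gamma(\sigma(r))\le\sigma(r)$ for some $\rho\in\mathcal K_\infty$ and all $r\geq0$;
- (P2) $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$ for some $\sigma_{\min},\sigma_{\max}\in\mathcal K_\infty$ and all $i$;
- (P3) every $\sigma_i$ belongs to $\mathcal K_\infty$;
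- (P4) on each compact subinterval of $(0,\infty)$, the functions $\sigma_i^{-1}$ are bi-Lipschitz with constants independent of $i$.

**Small-gain theorem.** Consider finite-dimensional subsystems $\dot x_i=f_i(x_i,(x_j)_{j\in I_i},u_i)$ whose interconnection is well-posed on the space of bounded state sequences in the sense of [8]. Let $V_i$ be continuous functions, $C^1$ away from $0$, with $\alpha_1(|x_i|)\le V_i(x_i)\le\alpha_2(|x_i|)$ and
$$V_i(x_i)>\max\Big\{\sum_{j\in I_i}\gamma_{ij}(V_j(x_j)),\ \gamma(|u_i|)\Big\}\quad\Longrightarrow\quad\nabla V_i(x_i)f_i\le-\alpha_3(V_i(x_i)).\tag{2.1}$$
The functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\gamma\in\mathcal K$ and the continuous positive definite function $\alpha_3$ do not depend on $i$.

**Theorem 2.2** ([8, Thm. 2.8], after [7]). *Suppose that the $V_i$ have a common Lipschitz constant on each ball around $0$, and that $\Gamma$ is well-defined, continuous and has a path of strict decay $\sigma$. Then $V(x)=\sup_i\sigma_i^{-1}(V_i(x_i))$ is an ISS Lyapunov function, and the network is ISS.*

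**Reciprocal networks.** From now on, $G=(\mathbb N,E)$ is a connected simple undirected graph with degrees at most $D$ and distance $d$, and $I_i$ is the set of neighbors of $i$ in $G$. The function $\operatorname{vol}(n):=\sup_i\#\{j:d(i,j)\le n\}$ is submultiplicative. Hence the *growth rate*
$$\lambda:=\lim_{n\to\infty}\operatorname{vol}(n)^{1/n}\in[1,\infty)$$
exists. Lattices with finite coupling range have $\lambda=1$, and the $D$-regular tree has $\lambda=D-1$.

**Definition 2.3.** Let $\kappa\ge1$. A gain operator is *$\kappa$-reciprocal on $G$* if $\Gamma_i(s)=\sum_{j\in I_i}a_{ij}g_j(s_j)$, where

- (R1) the $a_{ij}$ are bounded and $0\le a_{ij}\le\kappa a_{ji}$ for all $j\in I_i$;
- (R2) the functions $g_j\in\mathcal K$ are pointwise equicontinuous, and $g_j\ge g_{\min}$ for some $g_{\min}\in\mathcal K$ and all $j$.

Equicontinuity is uniform on compact intervals. Thus $g_{\max}:=\sup_jg_j$ is finite, continuous and nondecreasing, and $\Gamma$ is well-defined and continuous. Since the $I_i$ are finite, $\Gamma$ also commutes with bounded componentwise limits.

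**Definition 2.4.** The operator $\Gamma$ has *margin* $K>0$ if $K\Gamma(s)\not\ge s$ for every finitely supported $s\in\ell_\infty^+\setminus\{0\}$.

## 3. The augmented gain operator

In this section, we introduce the energy estimates, apply them to $\hat\Gamma$, and construct the operators that will prove sharpness.

### 3.1. Weighted energies

Let $\Gamma$ be $\kappa$-reciprocal on $G$. Fix $\nu>\lambda$ and put
$$q:=\kappa\nu,\qquad W:=\sum_{n\ge0}\operatorname{vol}(n)\nu^{-n}<\infty.$$
For a *center* $o\in\mathbb N$, let $w_i:=\nu^{-d(o,i)}$. Then $w_o=1$ and $\sum_iw_i\le W$. For an edge $\{i,j\}$, let $m_{ij}$ and $M_{ij}$ be the smaller and the larger of $w_ia_{ij}$ and $w_ja_{ji}$. Neighboring weights differ by a factor of at most $\nu$, so
$$M_{ij}\le q\,m_{ij}.\tag{3.1}$$
For $s\in\ell_\infty^+$ and $t\in\ell_\infty$, write $y_i=g_i(s_i)$ and define
$$[s,t]:=\sum_iw_iy_it_i,\qquad H(s):=\sum_iw_i\int_0^{y_i}g_i^{-1},\qquad B(s):=\sum_{\{i,j\}\in E}m_{ij}y_iy_j.$$
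All series converge absolutely, and $[s,t]$ is linear and monotone in $t$. These expressions depend on $o$, but none of the constants below does. Monotonicity of $g_i^{-1}$ and (3.1) give
$$H(s)\le[s,s],\qquad[s,\Gamma(s)]=\sum_{\{i,j\}\in E}(m_{ij}+M_{ij})y_iy_j\le(1+q)B(s).\tag{3.2}$$

The next lemma turns the small-gain condition into an inequality.

**Lemma 3.1.** *If $\Gamma$ has margin $K$, then $KB(s)\le H(s)$ for all $s\in\ell_\infty^+$.*

*Proof.* Let $F\subset\mathbb N$ be finite. On the compact box $\prod_{i\in F}[0,y_i]$, consider
$$\Phi(z):=\sum_{i\in F}w_i\int_0^{z_i}g_i^{-1}-K\sum_{\{i,j\}\in E,\ i,j\in F}m_{ij}z_iz_j.$$
Let $z$ be a minimizer. Put $t_i=g_i^{-1}(z_i)$ on $F$ and $t_i=0$ elsewhere. If $z_i>0$, the left derivative of $\Phi$ in $z_i$ is nonpositive, so
$$w_it_i\le K\sum_{j\in I_i\cap F}m_{ij}z_j\le Kw_i\Gamma_i(t).$$
Thus $t\le K\Gamma(t)$, and $t=0$ by assumption. Hence $\min\Phi=0$, and in particular $\Phi(y|_F)\ge0$. Now let $F$ increase to $\mathbb N$. ∎

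The second lemma recovers individual components from weighted sums. Let $\chi(t):=t\,g_{\min}(t)$, which is a $\mathcal K_\infty$-function, and put
$$\psi(c):=c+\chi^{-1}\big(2Wc\,g_{\max}(c)\big).$$
If $g_{\max}\le Lg_{\min}$ for a constant $L$, we use instead
$$\psi(c):=(1+2WL)c.\tag{3.3}$$
In either case, $\psi\in\mathcal K_\infty$ and $\psi\ge\mathrm{id}$.

**Lemma 3.2.** *If $c>0$ and $s_o\ge\psi(c)$, then $[s,s-c\mathbf 1]\ge Wc\,g_{\max}(c)>0$.*

*Proof.* For both choices of $\psi$, the term with index $o$ is at least $g_{\min}(s_o)(s_o-c)\ge2Wc\,g_{\max}(c)$. Terms with $s_i\ge c$ are nonnegative. Each remaining term is at least $-w_ic\,g_{\max}(c)$. ∎

### 3.2. Uniform global stability

Along an increasing iteration, the energy of an edge can be charged once, rather than once for each endpoint. This replaces the factor $1+q$ of (3.2) by $q$.

**Proposition 3.3.** *Let $\Gamma$ be $\kappa$-reciprocal on $G$ with margin $K>\kappa\lambda$, and choose $\nu>\lambda$ with $q<K$. Then $\hat\Gamma$ is UGS. More precisely,*
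$$\|\hat\Gamma^n(x)\|\le\psi\Big(\frac{K+1}{K-q}\|x\|\Big)\qquad\text{for all }x\in\ell_\infty^+,\ n\ge0.$$

*Proof.* We may assume $r:=\|x\|>0$. Put $s^0=0$ and $s^{n+1}=r\mathbf 1+\Gamma(s^n)$. This sequence increases, and $\hat\Gamma(s^n)\le s^{n+1}$. Since $x\le s^1$, we have $\hat\Gamma^n(x)\le s^{n+1}$. It therefore suffices to bound $s^n$.

Fix a center $o$. Write $y_i=g_i(s_i^n)$ and $\Delta_i=g_i(s_i^{n+1})-y_i\ge0$. By (3.1),
$$\begin{aligned}
H(s^{n+1})-H(s^n)&\le\sum_iw_i\Delta_is_i^{n+1}\\
&\le r\sum_iw_i\Delta_i+q\sum_{\{i,j\}\in E}m_{ij}(y_j\Delta_i+y_i\Delta_j)\\
&\le r\big([s^{n+1},\mathbf 1]-[s^n,\mathbf 1]\big)+q\big(B(s^{n+1})-B(s^n)\big).
\end{aligned}$$
The last step uses $\Delta_i\Delta_j\ge0$. Summing shows that each $s=s^n$ satisfies $H(s)\le r[s,\mathbf 1]+qB(s)$. Lemma 3.1 then gives
$$(K-q)B(s)\le r[s,\mathbf 1].$$
Since $s\le r\mathbf 1+\Gamma(s)$, we obtain from (3.2) that
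$$[s,s]\le r[s,\mathbf 1]+(1+q)B(s)\le c\,[s,\mathbf 1],\qquad c:=\frac{K+1}{K-q}\,r.$$
Lemma 3.2 implies $s_o<\psi(c)$, and $o$ was arbitrary. ∎

### 3.3. Subcritical margins

The counterexamples live on finite trees inside $G$.

**Lemma 3.4.** *Let $0<\zeta<\lambda$. There are pairwise vertex-disjoint finite rooted subtrees $\mathcal T_k\subset G$, $k\in\mathbb N$, such that all leaves of $\mathcal T_k$ have the same depth $n_k\ge1$ and their number exceeds $k^4\zeta^{n_k}$.*

*Proof.* Let $F$ be the finite set of vertices used by $\mathcal T_1,\dots,\mathcal T_{k-1}$. Let $G'$ be the graph induced on $\mathbb N\setminus F$, with volume function $\operatorname{vol}'$. Cutting a path after its last visit to $F$ shows that
$$\operatorname{vol}(n)\le\#F+(1+D\,\#F)\operatorname{vol}'(n).$$
Suppose that, for every $n\geq0$, all spheres of radius $n$ in $G'$ have at most $k^4\zeta^n$ elements. If $\zeta<1$, then $\operatorname{vol}$ is bounded, which is impossible for an infinite connected graph. If $\zeta\ge1$, then $\lambda\le\zeta$, which is also impossible.

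Hence some sphere in $G'$, of radius $n_k$, has more than $k^4\zeta^{n_k}$ elements. Necessarily $n_k\ge1$. Take a breadth-first tree of $G'$ rooted at its center, and keep the branches from the root to this sphere. ∎

**Proposition 3.5.** *Let $\kappa\ge1$ and $K>0$. In each of the following cases, there is a $\kappa$-reciprocal operator $\Gamma$ on $G$, with uniformly Lipschitz $g_j\in\mathcal K_\infty$, such that $K\Gamma$ satisfies the SGC on all of $\ell_\infty^+$ and the stated property holds.*

*(a) If $K<\kappa\lambda$, the sequence $(\hat\Gamma^n(r\mathbf 1))_n$ is unbounded for every $r>0$.*

*(b) If $K<1+\kappa\lambda$, there are finitely supported $s^k,b^k\in\ell_\infty^+$ with*
$$s^k=b^k\oplus\Gamma(s^k),\qquad\|b^k\|\to0,\qquad\|s^k\|\to\infty.$$

*Proof.* In case (a), choose $\beta\in(1/(\kappa\lambda),1/K)$ and $\alpha=1$. In case (b), choose $\beta\in(1/(1+\kappa\lambda),\min\{1,1/K\})$ and $\alpha=1-\beta$. In both cases, $K\beta<1$ and $\zeta:=\alpha/(\kappa\beta)<\lambda$. Take the trees of Lemma 3.4.

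*Step 1: the coefficients.* For a vertex $v$ of $\mathcal T_k$, let $\operatorname{ht}(v)$ be $n_k$ minus its depth. Let $N_v$ be the number of leaves in the subtree rooted at $v$. Put $\alpha_v=1$ at the root and $\alpha_v=\alpha$ elsewhere, and define
$$\theta_v:=\frac1k\Big(\frac{\alpha N_v}{\alpha_v\,\zeta^{\operatorname{ht}(v)}}\Big)^{1/2}.$$
Thus $\theta_v=1/k$ at the leaves and $\theta_v\ge\sqrt\alpha\,k$ at the root. For a child $u$ of $v$, set
$$p_{vu}:=\alpha_vN_u/N_v,\qquad p_{uv}:=\beta.$$
For a vertex $v$ that is not a leaf, the numbers $p_{vu}$ sum to $\alpha_v$ over its children.

Put $a_{ij}:=p_{ij}\theta_i/\theta_j$ on the edges of the trees and $a_{ij}:=0$ on all other edges. For a child $u$ of $v$, we have $\theta_v^2/\theta_u^2=\kappa p_{uv}/p_{vu}$. Therefore
$$a_{vu}=\kappa a_{uv}=\sqrt{\kappa p_{uv}p_{vu}}\le\sqrt{\kappa\beta},$$
which proves (R1).

*Step 2: the nonlinearities.* Let $c:=K(1+\beta)$. Since $K\beta<1$, there is $\delta\in(0,1)$ with
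$$c\delta\le\tfrac12,\qquad K\big(\delta+\beta(1+2c\delta)\big)\le1-\delta.\tag{3.4}$$
Let $h$ be the continuous function that equals $\delta t$ on $[0,1-\delta]$, is affine on $[1-\delta,1]$, and equals $1+\delta(t-1)$ on $[1,\infty)$. Then $h$ is Lipschitz, $h(1)=1$, and $\delta t\le h(t)\le1+\delta t$.

Put $g_i(t):=\theta_ih(t/\theta_i)$, with $\theta_i:=1$ outside the trees. This family satisfies (R2). Outside the trees, $\Gamma_i=0$. On a tree, in the variables $x_i=s_i/\theta_i$,
$$\Gamma_v(s)/\theta_v=\sum_jp_{vj}h(x_j),\tag{3.5}$$
where $j$ runs over the neighbors of $v$ in the tree.

*Step 3: the small-gain condition.* Suppose $s\le K\Gamma(s)$. Fix a tree, and let $X$ be the maximum of $x$ on it. By (3.5), $X\le c(1+\delta X)$, so $X\le2c$. If all children $u$ of $v$ satisfy $x_u\le1-\delta$, then (3.4) gives
$$x_v\le K\big(\delta+\beta(1+2c\delta)\big)\le1-\delta.$$
Induction from the leaves yields $X\le1-\delta$. Now (3.5) gives $X\le c\delta X\le X/2$. Hence $X=0$ on every tree, and $s=0$.

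*Step 4: amplification.* In case (a), take $k\ge1/r$. If $x_u\ge1$ at all children of a non-leaf $v$, then $\Gamma_v(s)\ge\theta_v$. By induction, $\hat\Gamma^n_v(r\mathbf 1)\ge\theta_v$ for all $v\in\mathcal T_k$ with $\operatorname{ht}(v)\le n$. At the root, this gives $\|\hat\Gamma^{n_k}(r\mathbf 1)\|\ge k$.

In case (b), let $s^k$ equal $\theta$ on $\mathcal T_k$, and let $b^k$ equal $1/k$ on its leaves. Both vectors vanish elsewhere. The row sums of $(p_{ij})$ are $1$ at non-leaves and $\beta<1$ at leaves. Thus (3.5) gives $s^k=b^k\oplus\Gamma(s^k)$. ∎

Kawan and Zamani ask whether the $\oplus$-MBI property is equivalent to statement (d) of [8, Prop. 3.11], which amounts to UGS of $\hat\Gamma$ together with the SGC. Propositions 3.3 and 3.5(b) separate the two over a whole interval of margins.

**Corollary 3.6.** *If $\kappa\lambda<K<1+\kappa\lambda$, there is a $\kappa$-reciprocal operator $\Gamma$ on $G$ such that $K\Gamma$ and $\Gamma$ satisfy the SGC and $\hat\Gamma$ is UGS, but $\Gamma$ lacks the $\oplus$-MBI property.*

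The product form of the gains cannot be replaced by the symmetry $\gamma_{ij}=\gamma_{ji}$.

**Example 3.7.** Let $K\ge1$, and choose $\varepsilon\le1/(8K)$ with $1/\varepsilon\in\mathbb N$. Let $h\in\mathcal K$ be Lipschitz with $h(t)=\varepsilon^2t$ on $[0,\frac12]$, $h(1)=1$ and $h\le2$. Take hubs $v_0,v_1,\dots$, and join $v_k$ to $v_{k+1}$ through $2/\varepsilon^2$ connectors of degree two. This graph has linear growth. For each such connector, use in both directions the gain
$$\varepsilon2^kh(t/2^k)\ \text{ on its edge to }v_k,\qquad\varepsilon^22^kh\big(t/(\varepsilon2^k)\big)\ \text{ on its edge to }v_{k+1}.$$
The gains are uniformly Lipschitz. A value of at least $2^k$ at $v_k$ produces at least $2^{k+1}$ at $v_{k+1}$ in two steps. Hence $\hat\Gamma^n(\mathbf 1)$ is unbounded.

Nevertheless, $K\Gamma$ satisfies the SGC. Let $s\le K\Gamma(s)$. Put $x_k=s_{v_k}/2^k$, let $\varepsilon2^kz_k$ be the largest value of $s$ on the connectors between $v_k$ and $v_{k+1}$, and put $z_{-1}=0$. Then
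$$x_k\le K\big(h(z_{k-1})+\tfrac2\varepsilon h(\varepsilon z_k)\big),\qquad z_k\le K\big(h(x_k)+\varepsilon h(2x_{k+1}/\varepsilon)\big).$$
The second inequality gives $z_k\le4K$, so $\varepsilon z_k\le\frac12$. If $z_{k-1}\le\frac12$, then $x_k\le9K^2\varepsilon^2\le\frac12$, and hence $z_k\le K(\varepsilon^2+2\varepsilon)\le\frac12$. Thus $Z:=\sup_kz_k\le\frac12$. It follows that $x_k\le3K\varepsilon^2Z\le\varepsilon/4$, and then $Z\le(3K\varepsilon^2)^2Z$. Therefore $s=0$.

## 4. Uniform global asymptotic stability

In this section, we show that a margin above $1+\kappa\lambda$ also controls decreasing trajectories. Let $\Gamma$ be $\kappa$-reciprocal on $G$. We use the following dissipation condition.

> **(D)** There are $\nu>\lambda$ and $\tau\in(0,1)$ such that $[s,\Gamma(s)]\le\tau[s,s]$ for all $s\in\ell_\infty^+$ and all centers $o$.

**Lemma 4.1.** *If $\Gamma$ has margin $K>1+\kappa\lambda$, then (D) holds with $\tau=(1+\kappa\nu)/K$ for every $\nu>\lambda$ such that $1+\kappa\nu<K$.*

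*Proof.* By (3.2) and Lemma 3.1, $[s,\Gamma(s)]\le(1+q)B(s)\le\tau H(s)\le\tau[s,s]$. ∎

Under (D), fix $\eta\in(1,1/\tau)$ and define
$$T_r(s):=r\mathbf 1+\eta\Gamma(s),\qquad\varphi(r):=\psi\Big(\frac r{1-\eta\tau}\Big).$$
Note that $\varphi\in\mathcal K_\infty$ and $\varphi\ge\mathrm{id}$.

**Proposition 4.2.** *Assume (D). Then:*

*(i) If $r>0$ and $s\le T_r(s)$, then $\|s\|\le\varphi(r)$.*

*(ii) For $0<r\le R$, there is $N(r,R)\in\mathbb N$ with $\|T_r^n(R\mathbf 1)\|\le\varphi(r)$ for all $n\ge N(r,R)$.*

*(iii) The operators $\eta\Gamma$ and $\Gamma$ have the MBI property and are UGAS.*

*Proof.* Put $\varepsilon=1-\eta\tau$. Condition (D) gives $[s,s-T_r(s)]\ge\varepsilon[s,s-(r/\varepsilon)\mathbf 1]$. By Lemma 3.2,
$$s_o\ge\varphi(r)\quad\Longrightarrow\quad[s,s-T_r(s)]\ge Wr\,g_{\max}(r)>0.\tag{4.1}$$
Since this holds for every center, (i) follows.

(ii) The iterates $T_R^n(0)$ increase, so they are bounded by (i). Their componentwise limit $\bar s$ satisfies
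$$T_r(\bar s)\le T_R(\bar s)=\bar s,\qquad R\mathbf 1\le\bar s\le\varphi(R)\mathbf 1.$$
Thus $s^n:=T_r^n(\bar s)$ decreases and dominates $T_r^n(R\mathbf 1)$. Suppose $s_o^n\ge\varphi(r)$. Then (4.1) applies to $s^0,\dots,s^n$, and
$$\begin{aligned}
(n+1)Wr\,g_{\max}(r)&\le\sum_{l=0}^n[s^l,s^l-s^{l+1}]\\
&\le g_{\max}(\varphi(R))\sum_iw_i(s_i^0-s_i^{n+1})\le W\varphi(R)\,g_{\max}(\varphi(R)).
\end{aligned}$$
This bounds $n$ independently of $o$, which proves (ii).

(iii) The MBI property follows from (i) by letting $r$ decrease to $\|b\|$. If $\|s\|\le R$, then $(\eta\Gamma)^n(s)\le T_r^n(R\mathbf 1)\le\varphi(R)\mathbf 1$ for all $r\in(0,R]$. Hence $\eta\Gamma$ is UGS. By (ii), its trajectories tend to zero uniformly on bounded sets. These two properties are the standard characterization of UGAS (cf. [6, Lem. A.7]). Both conclusions pass to $\Gamma\le\eta\Gamma$. ∎

## 5. Construction of a path of strict decay

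We obtain the path by interpolating between successive iterates, as in [3, 6]. The uniform bounds come from letting the input level $r$ of $T_r$ vary slowly along the iteration.

**Proposition 5.1.** *Let $\Gamma$ be $\kappa$-reciprocal on $G$ and satisfy (D). With $\eta$ and $\varphi$ as in Section 4, there is a path of strict decay $\sigma$ such that*
$$\eta\Gamma(\sigma(r))\le\sigma(r),\qquad r\le\sigma_i(r)\le\varphi(4r)\qquad\text{for all }r\ge0,\ i\in\mathbb N.$$

*Proof.* Choose integers $n_k$, $k\in\mathbb Z$, with
$$n_{k+1}-n_k\ge N\big(2^{k+1},\varphi(2^{k+2})\big),$$
and a strictly increasing sequence $(r_n)_{n\in\mathbb Z}$ with $r_{n_k}=2^k$. Define
$$x^{n,0}:=0,\qquad x^{n,m+1}:=T_{r_n}(x^{n+1,m})\qquad(n\in\mathbb Z,\ m\ge0).$$
Induction on $m$ shows that $x^{n,m}$ is nondecreasing in both $m$ and $n$.

We claim that $\|x^{n_k,\,n_l-n_k}\|\le\varphi(2^{k+1})$ for $k\le l$. This is trivial for $k=l$. If it holds for $k+1\le l$, then
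$$x^{n_k,\,n_l-n_k}\le T_{2^{k+1}}^{\,n_{k+1}-n_k}\big(\varphi(2^{k+2})\mathbf 1\big)\le\varphi(2^{k+1})\mathbf 1$$
by Proposition 4.2(ii). Downward induction proves the claim.

Consequently, the componentwise limits $x^n:=\lim_mx^{n,m}$ exist and satisfy
$$x^n\le x^{n+1},\qquad x^n=r_n\mathbf 1+\eta\Gamma(x^{n+1}),\qquad\|x^{n_k}\|\le\varphi(2^{k+1}).$$
By monotonicity of $\Gamma$, it follows that
$$x^{n+1}-x^n\ge(r_{n+1}-r_n)\mathbf 1.\tag{5.1}$$

Put $\sigma(0)=0$ and $\sigma(r_n)=x^n$, and interpolate affinely. For $r\in[r_n,r_{n+1}]$,
$$\eta\Gamma(\sigma(r))\le\eta\Gamma(x^{n+1})\le x^n\le\sigma(r).$$
This is (P1) with $\rho=(\eta-1)\,\mathrm{id}$.

From $x^n\ge r_n\mathbf 1$ we get $\sigma_i(r)\ge r$. For $2^{k-1}<r\le2^k$, we have $\sigma_i(r)\le\varphi(2^{k+1})\le\varphi(4r)$. This gives (P2) and continuity at $0$.

By (5.1), the slope of $\sigma_i$ on $[r_n,r_{n+1}]$ lies between $1$ and $\|x^{n+1}\|/(r_{n+1}-r_n)$. In particular, (P3) holds. For a compact interval $J\subset(0,\infty)$, property (P2) places all sets $\sigma_i^{-1}(J)$ in one compact subinterval of $(0,\infty)$. That subinterval meets only finitely many $[r_n,r_{n+1}]$, which proves (P4). ∎

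We can now state the main result.

**Theorem 5.2.** *Let $G$ be an infinite connected graph of bounded degree with growth rate $\lambda$. Let $\kappa\ge1$ and $K>0$, and let $\mathcal C$ be the class of $\kappa$-reciprocal gain operators on $G$ with margin $K$.*

*(i) If $K>\kappa\lambda$, then $\hat\Gamma$ is UGS for every $\Gamma\in\mathcal C$.*

*(ii) If $K<\kappa\lambda$, then for some $\Gamma\in\mathcal C$ the operator $\hat\Gamma$ is not UGS, and $\Gamma$ has no point of decay in the interior of $\ell_\infty^+$.*

*(iii) If $K>1+\kappa\lambda$, then every $\Gamma\in\mathcal C$ has the MBI property, is UGAS, and has a path of strict decay. Every network with such a gain operator that satisfies the other hypotheses of Theorem 2.2 is ISS.*

*(iv) If $K<1+\kappa\lambda$, then some $\Gamma\in\mathcal C$ lacks the $\oplus$-MBI property and has no path of strict decay. It is the gain operator of a network of scalar systems that satisfies the other hypotheses of Theorem 2.2 and is not ISS.*

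*Proof.* Statement (i) is Proposition 3.3. Statement (ii) follows from Proposition 3.5(a), because a point of decay $s\ge r\mathbf 1$ would dominate all $\hat\Gamma^n(r\mathbf 1)$. Statement (iii) combines Lemma 4.1, Propositions 4.2 and 5.1, and Theorem 2.2.

For (iv), choose $c>1$ with $cK<1+\kappa\lambda$. Let $\Gamma'$, $s^k$ and $b^k$ be given by Proposition 3.5(b) for $cK$. Then $\Gamma:=c\Gamma'$ belongs to $\mathcal C$, and $s^k\le b^k\oplus\Gamma(s^k)$. Thus the $\oplus$-MBI property fails.

Suppose that $\sigma$ is a path of strict decay. As $s^k\ne0$ is finitely supported, $t:=\max_i\sigma_i^{-1}(s_i^k)>0$ is attained at some index $i$. Then $s^k\le\sigma(t)$ and
$$\Gamma_i(s^k)\le\Gamma_i(\sigma(t))<\sigma_i(t)=s_i^k.$$
Hence $\sigma_{\min}(t)\le s_i^k\le\|b^k\|$. This gives $\|s^k\|\le\sigma_{\max}\circ\sigma_{\min}^{-1}(\|b^k\|)$, a contradiction for large $k$.

Finally, consider the network
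$$\dot x_i=-x_i+\max\{\Gamma_i'(|x|),|u_i|\},\qquad|x|:=(|x_j|)_{j\in\mathbb N}.$$
Its right-hand side is globally Lipschitz on $\ell_\infty$, so it is well-posed. The functions $V_i(x_i)=|x_i|$ satisfy (2.1) with gain operator $\Gamma$, $\gamma=c\,\mathrm{id}$ and $\alpha_3=(1-1/c)\,\mathrm{id}$. For the constant input $b^k$, the state $s^k$ is an equilibrium. Arbitrarily small inputs therefore sustain arbitrarily large states, which excludes ISS. ∎

**Remark 5.3.** In (iii), the factor $\eta$ of Proposition 5.1 can be any number in $(1,K/(1+\kappa\lambda))$. If also $g_{\max}\le Lg_{\min}$, then (3.3) gives $r\le\sigma_i(r)\le Cr$, where $C$ depends only on $G,\kappa,K,\eta$ and $L$. When all subsystems share one nonlinearity $g\in\mathcal K$, this constant is independent of $g$.

We next pass to other aggregation functions.

**Corollary 5.4.** *Let $1\le p<\infty$, and consider the operators*
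$$\Gamma_i(s)=\Big(\sum_{j\in I_i}\big(a_{ij}g_j(s_j)\big)^p\Big)^{1/p}$$
*on $G$ that satisfy (R1) and (R2). The critical margin is $\kappa\lambda^{1/p}$ for UGS of $\hat\Gamma$. It is $(1+\kappa^p\lambda)^{1/p}$ both for the $\oplus$-MBI property and for the existence of a path of strict decay.*

*Proof.* The formula $\tilde\Gamma(t):=\Gamma(t^{1/p})^p$, with componentwise powers, maps this class bijectively onto the $\kappa^p$-reciprocal operators. It turns margin $K$ into margin $K^p$, and it preserves UGS of the augmented operator and the $\oplus$-MBI property in both directions. If $\tilde\sigma$ is the path of Proposition 5.1 for $\tilde\Gamma$, then $\tilde\sigma^{1/p}$ is a path of strict decay for $\Gamma$, with factor $\eta^{1/p}$. Conversely, the inequalities $s^k\le b^k\oplus\tilde\Gamma(s^k)$ transfer to $\Gamma$ by taking $p$th roots. They exclude a path as in the proof of Theorem 5.2(iv). ∎

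Both values tend to $\kappa$ as $p\to\infty$. This is consistent with [8, Prop. 3.12], by which the separation in Corollary 3.6 does not occur for max-type operators.

Finally, we compare with linear gains. The sufficiency argument below is an estimate of Combes–Thomas type [2]. For $\kappa=\lambda=1$, it reflects the known $p$-independence of $\ell^p$-spectra under subexponential growth; see, for example, [1].

**Proposition 5.5.** *Consider the $\kappa$-reciprocal operators on $G$ with $g_j=\mathrm{id}$ for all $j$. In this class, the critical margin for UGS of $\hat\Gamma$ and that for the existence of a path of strict decay both equal*
$$K_{\rm lin}:=\tfrac12\big(\sqrt{\kappa\lambda}+1/\sqrt{\kappa\lambda}\big).$$

*Proof.* A path of strict decay implies UGS of $\hat\Gamma$, since $\hat\Gamma^n(s)\le\sigma(\sigma_{\min}^{-1}(\|s\|))$. It thus suffices to find a path for $K>K_{\rm lin}$ and an operator with $\hat\Gamma$ not UGS for $K<K_{\rm lin}$.

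Let $\Gamma$ have margin $K>K_{\rm lin}$. By the Perron–Frobenius theorem, every finite principal submatrix of $(a_{ij})$ has spectral radius below $1/K$. By Kingman's theorem [9], the spectral radius of the entrywise geometric mean of two nonnegative matrices is at most the geometric mean of their spectral radii. The same bound therefore holds for the symmetric matrix $(\sqrt{a_{ij}a_{ji}})$. Evaluating its quadratic form at truncations of $(\sqrt{w_i}\,s_i)_i$ and passing to the limit gives
$$2\sum_{\{i,j\}\in E}\sqrt{m_{ij}M_{ij}}\,s_is_j\le\frac1K[s,s].$$
By (3.1), $m_{ij}+M_{ij}\le(\sqrt q+1/\sqrt q)\sqrt{m_{ij}M_{ij}}$. Hence (D) holds with $\tau=(\sqrt q+1/\sqrt q)/(2K)$ for $\nu$ close to $\lambda$, and Proposition 5.1 applies.

Now let $K<K_{\rm lin}$. For $0<\zeta<\lambda$, put $\beta=1/(1+\kappa\zeta)$ and $\alpha=1-\beta$. Use the coefficients of Step 1 in the proof of Proposition 3.5, with $g_j=\mathrm{id}$. Then (3.5) holds with $h=\mathrm{id}$. Testing with the positive vector $x_v=(\beta/\alpha)^{\operatorname{depth}(v)/2}$ bounds the spectral radius of $(p_{ij})$ on each tree by
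$$\max\big\{2\sqrt{\alpha\beta},\sqrt{\beta/\alpha}\big\}.$$
This tends to $1/K_{\rm lin}$ as $\zeta\uparrow\lambda$. So $K\Gamma$ satisfies the SGC for $\zeta$ close to $\lambda$.

If $\hat\Gamma$ were UGS, the increasing sequence $\hat\Gamma^n(\mathbf 1)$ would converge componentwise to a point of decay $s\ge\mathbf 1$. On $\mathcal T_k$, the vector $x_v=s_v/\theta_v$ satisfies $x_v\ge\sum_jp_{vj}x_j$, and the row sums are $1$ at non-leaves. A minimum of $x$ at a non-leaf is thus also attained at its children, and hence at a leaf, where $x\ge1$. At the root we obtain $\|s\|\ge\sqrt\alpha\,k$ for all $k$, a contradiction. ∎

## Conclusions

For reciprocal gain operators on connected graphs of bounded degree, the uniform hypotheses of infinite-dimensional small-gain theory follow from the classical condition on finite subnetworks once the margin is large enough. The critical margin is $\kappa\lambda$ for uniform global stability of the augmented operator and $1+\kappa\lambda$ for a path of strict decay. Below the second value, ISS itself can fail, so no other Lyapunov construction can improve it. The gap between the two values is a nonlinear effect and disappears when $g_j=\mathrm{id}$.

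We have not determined what happens exactly at the critical margins. Example 3.7 also leaves open which gains, beyond those of the form $a_{ij}g_j$, admit a sufficient margin that is controlled by the growth rate rather than by the degree.
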